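# Recourse Without Change: Limits of Post-Recourse Stability for Individualized Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the post-recourse stability conditions of Plečko, Wang and Bareinboim (2026), a recourse action redraws the variable latent noise of its descendants, and a fixed action preserves the latent distribution. We study how much of this stability survives when the action is chosen for each individual. For Markovian models with conditionally independent redraws and a causal diagram of width $w$, we show that an event of probability $p$ has post-recourse probability at most $p\sum_{j\le w}\log^j(1/p)/j!$. This is sharp for $w=1$, and sharp within a factor $e^w$ in general.

We then consider $n$ independent binary features that can be retaken separately, with pass, fail and retake-success probabilities bounded away from zero. For every increasing classifier with sufficiently small influences and acceptance rate $p$ bounded away from zero, a fraction at least $\Phi(\Phi^{-1}(p)+k/\Lambda)-\varepsilon$ of individuals can reach success probability $1-\varepsilon$ by setting at most $k$ variables to the values they already have. Here $\Lambda\asymp\sqrt n$ is explicit, and a weighted majority vote attains the bound asymptotically. This extends the Gaussian form of Harper's isoperimetric inequality, for such classifiers, to changes that succeed only at random and must all be chosen in advance.

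## 1 Introduction

People who receive an unfavorable automated decision increasingly expect to be told how to reverse it. Producing such advice is the problem of *algorithmic recourse*. Causal approaches model the advice as an intervention and usually hold the individual's latent circumstances fixed (Karimi et al., 2020).

Plečko, Wang and Bareinboim (2026), henceforth PWB, observe that part of these circumstances changes between two applications. Under their *post-recourse stability* (PRS) conditions, an action redraws the variable noise of its descendants and leaves all other noise alone. They prove that a fixed action then preserves the latent distribution, a property called margin stability. They define optimal recourse as the cheapest action that is sufficiently likely to succeed for the individual at hand.

That action depends on the individual, and hence so does the set of variables that is redrawn. In this paper we ask how far margin stability extends to such actions. We start with an example.

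**Example 1 (Modular Exam).** A certification exam has $n$ items. A candidate follows a study routine $R_i$ for item $i$ and passes the item ($X_i=1$) with probability $1/2$, independently across items. The certificate is awarded for a majority of passes.

Consider a rejected candidate who is advised to set $R_i$ to its current value for $k$ of the failed items. No routine changes, but under PRS the noise of these items is redrawn. Suppose each then becomes a pass with probability $q>0$. A typical rejected candidate is short by order $\sqrt n$ passes, so the advice almost certainly works once $k$ is a large multiple of $\sqrt n/q$. ∎

The example raises three questions.

1. How far can individualized actions move the latent distribution, and which property of the causal diagram limits this?
2. Is the effect special to linear rules? Under a nonlinear rule, the items worth retaking depend on how the other retakes turn out, which the candidate does not know.
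3. Which classifier resists the effect best?

### 1.1 Relationship to Previous Literature

**Recourse and Gaming.** Strategic classification (Hardt et al., 2016) and improvement-focused recourse (König et al., 2023) study feature changes that alter a prediction without improving the target. Niu et al. (2022) study the retaking of a test and the selective reporting of scores. Our actions change no actionable value. They gain only from the choice of which noise to redraw, and they would have no effect in the exact counterfactual model of Karimi et al. (2020).

**Isoperimetry and Tampering.** By Harper (1966), a subset of the uniform cube of measure $p$ is within distance $k$ of a fraction at least $\Phi(\Phi^{-1}(p)+2k/\sqrt n)-o(1)$ of all points. Bollobás and Leader (1991) treat monotone sets under biased measures. Lichtenstein et al. (1989) and Etesami et al. (2020) give related online and algorithmic results. In all of these, every change succeeds. If each change succeeds with probability $q$, they guarantee success probability only $q^k$.

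The resetting attacks of Mahloujifar et al. (2018) redraw values, but see each result before continuing. The adversary of Bar-Joseph and Ben-Or (1998) hides about $\sqrt n$ values of a coin-flipping game, up to logarithms, but forces only some outcome and cannot choose which.

**Sharp Thresholds and Random Restrictions.** Sharp threshold theorems (Talagrand, 1994; Friedgut and Kalai, 1996) handle changes at randomly chosen positions. The tribes function needs order $n/\log n$ such changes. The closest work in method is Eldan et al. (2023), who control a low-influence function through a small random set of coordinates whose values the controller assigns. We borrow their use of a random order and of hypercontractivity for random restrictions. We also use a theorem of Hatami (2012). To our knowledge, no earlier result gives success probability near one from $O(\sqrt n)$ unreliable changes chosen in advance.

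Our contributions are the following.

1. We bound the failure of margin stability for individualized actions in every Markovian PRS model, in terms of the width $w$ of its diagram. A construction matches the bound within a factor $e^w$ (Thm. 1).
2. For separately retakeable binary features with probabilities bounded away from zero, we prove a lower bound on the fraction of individuals who obtain recourse without change. It holds for every increasing classifier with small influences and a non-negligible acceptance rate (Thm. 2). This is our main result.
3. We show that a weighted majority vote attains this bound asymptotically, including its constant (Thm. 3).

## 2 Preliminaries

We consider structural causal models with finitely many observed variables $V$, an acyclic diagram, and a classifier $\widehat Y$ that is a function of $V$. A model is Markovian if its latent variables $U_i$ are independent. For $R\subseteq V$, let $\mathrm{de}(R)$ be the set of proper descendants of nodes in $R$. Post-recourse quantities carry a star, and $\Phi$ is the standard normal distribution function.

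**Definition 1 (Post-Recourse Stability; PWB).** Each latent variable splits into a fixed and a variable part, $U_i=(U_i^{(f)},U_i^{(v)})$. For a set $S$ of nodes, $U^S$ is obtained from $U$ by replacing each $U_i^{(v)}$, $i\in S$, with a fresh, conditionally independent draw from its law given $U_i^{(f)}$. After the action $do(R=r)$, the latent vector is $U^*=U^{\mathrm{de}(R)}$.

The displayed conditions of PWB specify the conditional law of the redrawn part. Its conditional independence from the first draw is expressed in their diagram of pre- and post-recourse variables, and we assume it throughout. For a fixed action, $U^*$ and $U$ have the same law, which gives their margin stability theorem.

**Definition 2 (Recourse Under Resampling; PWB).** For an individual with $V=v$, the recourse problem is to minimize the cost of $do(R=r)$ subject to $P(\widehat Y^*=1\mid V=v)\ge t$. We take the threshold $t$ to be the same for all actions.

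**Definition 3 (Policies and Idle Actions).** A *policy* is a measurable map from $v$ to an action, possibly the empty one. An action is *idle* at $v$ if $r$ is the current value of $R$ and no node of $R$ descends from another.

After an idle action, the original mechanisms are simply evaluated at $U^*$. Such an action is free under any cost that charges only for changes in the intervened values.

## 3 Limits of Post-Recourse Stability

### 3.1 Margin Stability for Individualized Actions

Margin stability already fails for a single item in Ex. 1: retaking it only after a failure raises the pass rate from $1/2$ to $(1+q)/2$. In general, the failure is limited by the *width* of the diagram, which is the largest number of nodes none of which descends from another.

**Theorem 1 (Stability Under Bounded Width).** Let $w\ge1$, $p\in(0,1)$ and $L=\log(1/p)$.

(a) In every Markovian PRS model of width at most $w$, for every policy and every event $A$ with $P(U\in A)=p$,
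$$P(U^*\in A)\le p\sum_{j=0}^{w}\frac{L^j}{j!}.$$

(b) There are Markovian PRS models of width $w$ with acceptance rate $p$ in which a policy of idle actions has acceptance rate arbitrarily close to $p\,(1+L/w)^w$.

The proof is in Appendix A. The two expressions agree for $w=1$, and in general their ratio is at most $e^w$. The bound in (a) is also at most $(w+1)/L$. Thus idle actions can make a rare acceptance typical only in a wide diagram. We next show that in a natural class of wide diagrams they make acceptance nearly universal.

### 3.2 Recourse Without Change

**Definition 4 (Checklist Model).** A *checklist model* is a Markovian PRS model with edges $R_i\to X_i\to\widehat Y$ for $i\in[n]$, binary items $X_i$, and $\widehat Y=f(X)$. We condition on the values of the $R_i$. Let $\pi_i=P(X_i=1)$. Let $q_i$ be the probability that $X_i^*=1$ after an idle action on $R_i$, given $X_i=0$. The model is *$\alpha$-regular* if $\alpha\le\pi_i\le1-\alpha$ and $q_i\ge\alpha$ for all $i$. Its *scale* is
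$$\Lambda=\Big(\sum_{i=1}^n\frac{\pi_i(1-\pi_i)}{q_i^2}\Big)^{1/2}.$$

Regularity gives $\alpha\sqrt n\le\Lambda\le\sqrt n/(2\alpha)$. We assume no copula family. If the two attempts at item $i$ have correlation $\rho_i$, then $q_i=(1-\rho_i)\pi_i$. Observed common causes of the items can be included by conditioning on them, provided they do not descend from any $R_i$.

We extend $f$ multilinearly, so that $f(y)$ is the acceptance probability of independent items with pass probabilities $y_i$. For a set $S$ of items failed in $x$, let $q_S$ have entries $q_i\mathbf 1(i\in S)$. The idle action on $\{R_i:i\in S\}$ then succeeds with probability $f(x+q_S)$. If $f$ is increasing, retaking a passed item never helps. We therefore define
$$\mathrm{Rec}_f(k,t)=P\big(\text{some set } S \text{ of at most } k \text{ failed items has } f(X+q_S)\ge t\big).$$
This is the fraction of individuals, including those already accepted, for whom an idle action on at most $k$ routines is feasible in Def. 2. The *influence* $\mathrm{Inf}_i(f)$ is the probability that changing $X_i$ changes $f(X)$.

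**Theorem 2 (Recourse Without Change).** For all $\alpha,\varepsilon\in(0,1/2)$ there is $\iota>0$ with the following property. In an $\alpha$-regular checklist model, let $f$ be increasing, with acceptance rate $p\ge\varepsilon$ and $\max_i\mathrm{Inf}_i(f)\le\iota$. Then for every $k\ge0$,
$$\mathrm{Rec}_f(k,1-\varepsilon)\ \ge\ \Phi\Big(\Phi^{-1}(p)+\frac k\Lambda\Big)-\varepsilon .$$

The proof is in Appendix B. In particular, all but a $2\varepsilon$ fraction of individuals have an idle action on $O_{\alpha,\varepsilon}(\sqrt n)$ nodes that succeeds with probability at least $1-\varepsilon$. The next result, proved in Appendix C, shows that the bound cannot be improved even for a much lower success threshold.

**Theorem 3 (Weighted Majority Is Extremal).** Fix $\alpha\in(0,1/2)$ and $p,t\in(0,1)$. In any sequence of $\alpha$-regular checklist models with $n\to\infty$, let
$$f_n(x)=\mathbf 1\Big(\sum_{i=1}^n\frac{x_i-\pi_i}{q_i}\ge-\Lambda\,\Phi^{-1}(p)\Big).$$
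Then $f_n$ has acceptance rate $p+o(1)$ and influences $O(n^{-1/2})$. Moreover, uniformly in $k\ge0$,
$$\mathrm{Rec}_{f_n}(k,t)=\Phi\Big(\Phi^{-1}(p)+\frac k\Lambda\Big)+o(1).$$

Among increasing classifiers with vanishing influences and a given acceptance rate, an asymptotically most resistant one thus weights each item by $1/q_i$. The limit does not depend on $t$, so demanding success probability $0.99$ instead of $0.01$ gives no asymptotic protection.

**Example 2 (Modular Exam continued: Frank's Copula).** Suppose an item is passed when an underlying score exceeds its median, and that the two attempts are coupled by Frank's copula with parameter $\theta>0$. Then
$$q=\frac2\theta\log\frac{2}{1+e^{-\theta/2}}.$$
The value $\theta=10$ corresponds to Kendall's $\tau\approx2/3$, which PWB use in their semi-synthetic experiment. It gives $q\approx0.137$ and $\Lambda\approx3.64\sqrt n$. Take $p=1/2$. As $n\to\infty$, under any increasing rule with vanishing influences, $6\sqrt n$ retakes give near-certain success to at least about 90% of rejected candidates. ∎

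### 3.3 The Role of the Assumptions

**Example 3 (Influential Items and Non-Monotone Rules).** Let $\pi_i=1/2$, with no fixed latent part. If $f(x)=x_1$, a rejected individual succeeds with probability at most $1/2$. So the influence assumption in Thm. 2 cannot be dropped.

Next, split $n=b2^b$ items into $2^b$ blocks of size $b$, and accept when the number of fully passed blocks is odd. The influences equal $2^{1-b}$, and the acceptance rate tends to $(1-e^{-2})/2$. A fraction tending to $1/e$ of individuals have no fully passed block. For them, any idle action completes the blocks independently with probabilities $p_j\le1/2$. It succeeds with probability $\frac12\big(1-\prod_j(1-2p_j)\big)\le\frac12$. So monotonicity cannot be dropped either. ∎

The difficulty in Thm. 2 is that all retakes are chosen before any outcome is seen. The proof has four steps.

1. We set aside many small groups of items. Averaging $f$ over one group has, on average, nearly the same effect as averaging over all of them.
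2. On the remaining items, we spend almost the whole budget on small retake probabilities. For the fraction of individuals claimed in the theorem, this keeps the averaged classifier above a constant $\delta$.
3. For most of these individuals, at least half of the groups can each turn this into a constant success probability with few further retakes. The resulting plan survives the removal of any bounded set of items.
4. Hatami's theorem yields many disjoint bounded sets of items, each of which would make success almost certain if it were passed. We retake all of them, and at least one is very likely to be passed.

## 4 Conclusion

In Markovian PRS models of fixed width, margin stability extends to individualized actions with a polylogarithmic loss, and this loss is necessary (Thm. 1). In regular checklist models, every increasing classifier with sufficiently small influences and a non-negligible acceptance rate gives almost everyone recourse without change, and weighted majority resists best (Thms. 2 and 3).

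These results do not contradict the theorems of PWB, which concern a fixed action. They show that optimizing correctly computed success probabilities can select a favorable redraw in place of an improvement. If all variable noise is redrawn regardless of the action, then $U^*$ has the law of $U$ under every policy, and the effect disappears.

Thm. 2 is an existence result for binary features, and our proof gives an extremely small $\iota$. Good finite-size bounds and the sharp constant for ordinal features remain open.

## References

Z. Bar-Joseph and M. Ben-Or. A tight lower bound for randomized synchronous consensus. *PODC*, 1998.

D. Blackwell and L. Dubins. A converse to the dominated convergence theorem. *Illinois J. Math.* 7, 1963.

B. Bollobás and I. Leader. Isoperimetric inequalities and fractional set systems. *J. Combin. Theory A* 56, 1991.

C. Borell. Positivity improving operators and hypercontractivity. *Math. Z.* 180, 1982.

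R. Cairoli. Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1970.

E. Chattopadhyay and M. Gurumukhani. A resolution of Friedgut's conjecture on influential coalitions. arXiv:2609.16401, 2026.

R. Dilworth. A decomposition theorem for partially ordered sets. *Ann. of Math.* 51, 1950.

R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Invent. Math.* 201, 2015.

R. Eldan, A. Wigderson and P. Wu. An optimal "it ain't over till it's over" theorem. *STOC*, 2023. arXiv:2208.03450.

O. Etesami, S. Mahloujifar and M. Mahmoody. Computational concentration of measure: optimal bounds, reductions, and more. *SODA*, 2020. arXiv:1907.05401.

E. Friedgut and G. Kalai. Every monotone graph property has a sharp threshold. *Proc. Amer. Math. Soc.* 124, 1996.

M. Hardt, N. Megiddo, C. Papadimitriou and M. Wootters. Strategic classification. *ITCS*, 2016.

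L. Harper. Optimal numberings and isoperimetric problems on graphs. *J. Combin. Theory* 1, 1966.

H. Hatami. A structure theorem for Boolean functions with small total influences. *Ann. of Math.* 176, 2012. arXiv:1008.1021.

A.-H. Karimi, J. von Kügelgen, B. Schölkopf and I. Valera. Algorithmic recourse under imperfect causal knowledge: a probabilistic approach. *NeurIPS*, 2020.

G. König, T. Freiesleben and M. Grosse-Wentrup. Improvement-focused causal recourse. *AAAI*, 2023.

D. Lichtenstein, N. Linial and M. Saks. Some extremal problems arising from discrete control processes. *Combinatorica* 9, 1989.

S. Mahloujifar, D. Diochnos and M. Mahmoody. Learning under $p$-tampering attacks. *ALT*, 2018.

M. Niu, S. Kannan, A. Roth and R. Vohra. Best vs. all: equity and accuracy of standardized test score reporting. *FAccT*, 2022.

D. Plečko, C. Wang and E. Bareinboim. Causal algorithmic recourse: foundations and methods. arXiv:2605.11373, 2026.

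M. Talagrand. On Russo's approximate zero-one law. *Ann. Probab.* 22, 1994.

## Appendix A. Thm. 1 Proof

**Part (a).** We iterate a one-parameter maximal inequality, as in Cairoli (1970). For a set $S$ of nodes and bounded $\phi\ge0$, let
$$T_S\phi=E\big[\phi(U)\mid U^{(f)},\,(U_i^{(v)})_{i\notin S}\big].$$
Given $U^{(f)}$, the variable parts are independent. Hence $T_{S\cup S'}=T_ST_{S'}$ and $P(U^S\in A\mid U)=T_S\mathbf 1_A$. A policy chooses a descendant-closed set $S$ as a function of $U$. Therefore $P(U^*\in A)\le E\max_S T_S\mathbf 1_A$, where the maximum is over such sets.

By Dilworth (1950), the nodes split into at most $w$ chains in the ancestor order. We pad with empty chains to get exactly $w$. A descendant-closed set meets each chain in a final segment. Let $\mathcal M_l\phi$ be the maximum of $T_B\phi$ over the final segments $B$ of chain $l$, including the empty one. Then
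$$\max_S T_S\mathbf 1_A\le\mathcal M_1\cdots\mathcal M_w\mathbf 1_A .$$

Write $\phi^\downarrow$ for the decreasing rearrangement of $\phi$ on $(0,1)$, and let $\mathcal H\psi(t)=t^{-1}\int_0^t\psi$. The final segments of a chain are nested, so Doob's inequality gives
$$\lambda\,P(\mathcal M_l\phi\ge\lambda)\le E[\phi;\ \mathcal M_l\phi\ge\lambda]\le\int_0^{P(\mathcal M_l\phi\ge\lambda)}\phi^\downarrow .$$
For $\lambda=(\mathcal M_l\phi)^\downarrow(t)$, this probability is at least $t$. Since $\mathcal H\phi^\downarrow$ is nonincreasing, we obtain $(\mathcal M_l\phi)^\downarrow\le\mathcal H\phi^\downarrow$, the inequality of Blackwell and Dubins (1963).

Let $\omega_0,\dots,\omega_w$ be independent and uniform on $(0,1)$. Since $\mathcal H\psi(t)=E\psi(t\omega_0)$, iteration gives
$$P(U^*\in A)\le\int_0^1\mathcal H^w\mathbf 1_{(0,p)}=P(\omega_0\cdots\omega_w<p)=p\sum_{j=0}^w\frac{L^j}{j!}.$$
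The last expression is the tail at $L$ of a Gamma$(w+1)$ variable. By Markov's inequality it is also at most $(w+1)/L$.

**Part (b).** Take $w$ disjoint chains with $V_{l,0}=1$ and $V_{l,i}=V_{l,i-1}U_{l,i}$ for $1\le i\le m$. The $U_{l,i}$ are Bernoulli$(a)$ with $a=p^{1/(mw)}$ and have no fixed part. The classifier $\widehat Y=\prod_lV_{l,m}$ has acceptance rate $p$.

In each chain that contains a zero, act idly on the last node equal to one. The chains then end in a one independently, each with probability
$$a^m+\sum_{i=1}^m a^{i-1}(1-a)\,a^{m-i+1}=a^m\big(1+m(1-a)\big).$$
As $m\to\infty$, we have $m(1-a)\to L/w$, which proves (b). The ratio bound stated after the theorem follows from $L^j/j!\le(1+L/w)^w\,w^j/j!$ for $j\le w$. ∎

## Appendix B. Recourse Without Change: Thm. 2

### B.1 Setting and Notation

**Functions.** Put $\sigma_i^2=\pi_i(1-\pi_i)$, so that $\sigma_i\ge\alpha$. Norms are taken under the law of $X$, and every function on a cube is extended multilinearly. We write $E_G$ for averaging over the coordinates in $G$, and $D_i\phi=\phi|_{x_i=1}-\phi|_{x_i=0}$. Thus $\mathrm{Inf}_i(f)=\|D_if\|_2^2$.

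For an increasing function $g$ on ordered coordinates $1,\dots,m$, define on the cube
$$\Delta_ig(x)=D_ig(x_1,\dots,x_{i-1},\pi_{i+1},\dots,\pi_m),\qquad \Delta g(x)=\max_i\Delta_ig(x).$$

**Gaussian profile.** Let $\Gamma_c(p)=\Phi(\Phi^{-1}(p)+c)$ for $c\ge0$. It is increasing in both arguments and 1-Lipschitz in $c$. As a function of $p$ it is concave and vanishes at $0$, so it is subadditive.

**Plans.** A *plan* at $x$ is a vector $h$ with $0\le h_i\le q_i$ and with $h_i=0$ whenever $x_i=1$. Its *size* is $|h|=\sum_ih_i/q_i$. If $S$ contains each $i$ independently with probability $h_i/q_i$, then
$$Ef(x+q_S)=f(x+h),\qquad E|S|=|h|,\qquad \mathrm{Var}\,|S|\le|h|.\tag{1}$$
We write $h^{-B}$ for $h$ with its entries in $B$ set to zero. All constants may depend on $\alpha$.

### B.2 Main Result

**Proof of Thm. 2.** We use Lems. 1–4, which are stated and proved below. Since $\mathrm{Rec}_f(k,1-\varepsilon)\ge p$, we may assume $p\le1-\varepsilon$.

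*Parameters.* Choose $\bar c\ge1$ with $\Gamma_{\bar c}(\varepsilon)\ge1-\varepsilon/2$, and put $\eta=\varepsilon/(14\bar c)$. Then choose, in this order:

- $\delta=\delta(\eta,\bar c)$ from Lem. 2, and $\delta_1=(\delta/2)^{C_1/\eta}$ with $C_1$ from Lem. 3;
- $K=K(\delta_1/2,\eta)$ from Lem. 4, and $N=2K+2$;
- $\kappa=\min\{\alpha/2,\ \delta_1/(2K)\}$, and the corresponding $\xi$ from Lem. 2;
- $\zeta,\beta_0\in(0,1)$ with $2e^{\bar c^2/2}\sqrt\zeta\le\eta\delta/2$ and $2C_1\sqrt{N\beta_0\log(2/\delta)}\le\alpha\eta^2$;
- $\iota$ from Lem. 1.

The Efron–Stein inequality gives $\varepsilon^2\le p(1-p)\le\sum_i\sigma_i^2\,\mathrm{Inf}_i(f)\le\iota\Lambda^2$. After decreasing $\iota$, we may therefore assume
$$\eta\Lambda\ge K+\bar c/(\alpha\sqrt\eta).\tag{2}$$

Fix $c\in[0,\bar c]$. Let $H,G_1,\dots,G_N$ be the partition from Lem. 1, with $G=\bigcup_jG_j$ and $g=E_Gf$.

*The plan on $H$.* Lem. 2 and Eq. 2 give a plan $h^0$ on $H$ that depends only on $X_H$ and has entries at most $\kappa$. The event $\mathcal E=\{g(X_H+h^0)\ge\delta\}$ and the size of $h^0$ satisfy
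$$P(\mathcal E)\ge\Gamma_c(p)-\eta,\qquad P\big(|h^0|>(c+\eta)\Lambda\big)\le\eta.\tag{3}$$

*The plans on the groups.* For $z\in\{0,1\}^{G_j}$, let $F_j(z)=f(X_H+h^0,\,X_{G\setminus G_j},\,z)$, and let $\bar F_j$ be its mean. The random function $F_j$ is independent of $X_{G_j}$. If $\bar F_j\ge\delta/2$, let $h^j$ be the plan at $X_{G_j}$ that Lem. 3 gives for $F_j$. Otherwise let $h^j=0$. Then
$$E\sum_{j=1}^N|h^j|\le C_1\sqrt{N|G|\log(2/\delta)}\le\alpha\eta^2\sqrt n\le\eta^2\Lambda,$$
so that
$$P\Big(\sum_{j=1}^N|h^j|>\eta\Lambda\Big)\le\eta.\tag{4}$$

Apply Lem. 2(iii) with $X_G$ held fixed, and then average over $X_G$. Together with Lem. 1 and Cauchy–Schwarz, this gives
$$\frac1N\sum_jE\big|\bar F_j-g(X_H+h^0)\big|\le\frac{e^{\bar c^2/2}}N\sum_j\|E_{G_j}f-g\|_2\le\frac{\eta\delta}2 .$$
Hence the average over $j$ of $P(\mathcal E,\ \bar F_j<\delta/2)$ is at most $\eta$. By Lem. 3 and Markov's inequality, each $j$ also satisfies
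$$P\big(\bar F_j\ge\delta/2,\ f(X+h^0+h^j)<\delta_1\big)\le\frac{C_1\log(2/\delta)}{\log(1/\delta_1)}=\eta .$$
Call $j$ *bad* if $\mathcal E$ holds and $f(X+h^0+h^j)<\delta_1$. The expected fraction of bad indices is at most $2\eta$, so
$$P(\text{more than } N/2 \text{ indices are bad})\le4\eta.\tag{5}$$

*Amplification.* Put $h=h^0+\dots+h^N$, whose entries are at most $\alpha/2$. By Eqs. 3–5, the following hold together with probability at least $\Gamma_c(p)-7\eta$: the event $\mathcal E$ occurs, $|h|\le(c+2\eta)\Lambda$, and at least $K+1$ indices are not bad.

In this case, any set $B$ of at most $K$ items misses some $G_j$ that is not bad. The partial derivatives of $f$ lie in $[0,1]$, so
$$f(X+h^{-B})\ge f(X+h^0+h^j)-K\kappa\ge\delta_1/2 .$$
Lem. 4 now gives a set $S$ with $f(X+q_S)\ge1-4\eta$ and
$$|S|\le(1+3\eta)(c+2\eta)\Lambda+\eta\Lambda\le(c+7\bar c\eta)\Lambda .$$
We have shown that, for all $c\in[0,\bar c]$,
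$$\mathrm{Rec}_f\big((c+\varepsilon/2)\Lambda,\ 1-\varepsilon\big)\ge\Gamma_c(p)-\varepsilon/2.\tag{6}$$

Given $k$, put $c=k/\Lambda-\varepsilon/2$. If $0\le c\le\bar c$, the theorem follows from Eq. 6 and the Lipschitz property of $\Gamma$. If $c>\bar c$, Eq. 6 at $\bar c$ gives the lower bound $1-\varepsilon$. If $c<0$, the trivial lower bound $p$ suffices. ∎

### B.3 Choosing the Groups

The random order and the hypercontractive step in the next proof follow Eldan et al. (2023). We prove the biased version of the inequality that we need.

**Lemma 1 (Partition).** For every integer $N\ge2$ and all $\zeta,\beta_0,\xi\in(0,1)$, there is $\iota>0$ with the following property. If $f$ is increasing with influences at most $\iota$, then there are a partition $[n]=H\cup G_1\cup\dots\cup G_N$ and an order on $H$ such that $G=\bigcup_jG_j$ and $g=E_Gf$ satisfy
$$|G|\le4\beta_0n,\qquad\frac1N\sum_j\|E_{G_j}f-g\|_2^2\le4\zeta,\qquad\|\Delta g\|_2\le\xi .$$

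*Proof.* Let $\hat f(A)$ be the coefficients of $f$ in the orthonormal basis $\prod_{i\in A}(x_i-\pi_i)/\sigma_i$. The function $W(\beta)=\sum_A(1-\beta)^{|A|}\hat f(A)^2$ is nonincreasing with values in $[0,1]$. By telescoping, some $\beta=\beta_0N^{-l}$ with $0\le l<\lceil1/\zeta\rceil$ satisfies $W(\beta/N)-W(\beta)\le\zeta$. Note that $\beta\ge\beta_1:=\beta_0N^{-1/\zeta}$.

Give the items independent uniform labels $\omega_i\in[0,1]$. Let $H=\{i:\omega_i\le1-\beta\}$, ordered by label. Define the $G_j$ by cutting $(1-\beta,1]$ into $N$ equal intervals. Then $E|G|\le\beta_0n$, and orthogonality gives
$$E\|E_{G_j}f-g\|_2^2=W(\beta/N)-W(\beta)\le\zeta .$$

Choose $\nu\in(2,3]$ with $(1-\beta_1/2)(\nu-1)\alpha^{2-\nu}\le1$. Let $I$ contain each coordinate independently with probability $t\le1-\beta_1/2$. We claim that every $\phi\ge0$ satisfies
$$E\big(E[\phi\mid X_I]\big)^\nu\le\|\phi\|_2^\nu,\tag{7}$$
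where the outer expectation is over $I$ and $X$. For one coordinate, normalize $E\phi=1$, so that $\phi\le1/\alpha$. Taylor's theorem bounds the left side by
$$1+t\,\frac{\nu(\nu-1)}2\,\alpha^{2-\nu}\,\mathrm{Var}\,\phi\le1+\frac\nu2\mathrm{Var}\,\phi\le\|\phi\|_2^\nu .$$
Since $\nu\ge2$, the standard induction with Minkowski's integral inequality extends this to any number of coordinates.

Let $G'=\{j:\omega_j>1-\beta/2\}$ and $\phi_i=E_{G'\setminus\{i\}}D_if\ge0$. For $i\in H$, the function $\Delta_ig$ is the conditional expectation of $\phi_i$ given the items that precede $i$. Condition on $G'$ and on $\omega_i\le1-\beta$. Each item outside $G'\cup\{i\}$ then precedes $i$ independently with probability $\omega_i/(1-\beta/2)\le1-\beta/2$. Using Eq. 7 and $\|\phi_i\|_2^2\le\iota$, we get
$$E\|\Delta g\|_\nu^\nu\le\iota^{\nu/2-1}\sum_iE\|\phi_i\|_2^2\le\frac{\iota^{\nu/2-1}}{\alpha^2}\sum_A|A|\Big(1-\frac\beta2\Big)^{|A|-1}\hat f(A)^2\le\frac{2\,\iota^{\nu/2-1}}{\alpha^2\beta_1}.$$
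For small $\iota$ this is at most $\xi^\nu/4$. By Markov's inequality, each of the three conclusions fails with probability at most $1/4$. So some labeling satisfies all three. ∎

### B.4 Spending the Budget

The next lemma produces the sharp constant. Its potential is built from $\Phi^{-1}$ of a conditional expectation, a device used for Gaussian isoperimetry by Eldan (2015).

**Lemma 2 (Steering).** For $\eta\in(0,1)$ and $\bar c\ge1$ there is $\delta\in(0,1/4)$ such that, for every $\kappa\in(0,\alpha/2]$, some $\xi\in(0,1)$ has the following property. Let $H\subseteq[n]$ be ordered. Let $g:\{0,1\}^H\to[0,1]$ be increasing, with mean $p$ and $\|\Delta g\|_2\le\xi$. Then for each $c\in[0,\bar c]$ there are plans $h=h(X)$ on $H$, with entries at most $\kappa$, such that:

(i) $P(g(X+h)\ge\delta)\ge\Gamma_c(p)-\eta$;

(ii) $P\big(|h|>c\Lambda+\bar c/(\alpha\sqrt\eta)\big)\le\eta$;

(iii) $E|\phi(X+h)|\le e^{\bar c^2/2}\|\phi\|_2$ for every $\phi:\{0,1\}^H\to\mathbb R$.

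*Proof.* Choose $\delta$ with $\Gamma_{\bar c}(2\delta)\le\eta/4$, and let $\psi(M)=\Phi^{-1}(\delta+(1-2\delta)M)$. This function is smooth on $[0,1]$, with $\psi'\ge1$ and $\psi''=\psi\,(\psi')^2$. Implied constants below depend only on $\alpha,\delta,\bar c$. Let $\gamma>0$ be a small constant. Relabel $H$ as $\{1,\dots,m\}$, and write $\mathbb E_{i-1}$ for expectation given $X_1,\dots,X_{i-1}$.

*Construction.* We define $y_i=X_i+h_i$ one coordinate at a time. Put
$$M_i=g(y_{\le i},\pi_{>i}),\qquad d_i=D_ig(y_{<i},\pi_{>i})\ge0 .$$
Call step $i$ *active* if $d_1,\dots,d_i\le\gamma$. Let $a_i=\sigma_id_i\psi'(M_{i-1})$ at active steps, and $a_i=0$ otherwise. Starting from $e_0=c$, set
$$b_i=e_{i-1}a_i,\qquad e_i=e_{i-1}\sqrt{1-a_i^2},\qquad\lambda_i=\frac{\sigma_ib_i}{1-\pi_i},\qquad h_i=(1-X_i)\lambda_i .$$
For small $\gamma$ we have $a_i\le1/2$ and $\lambda_i\le\kappa$. The numbers $d_i,a_i,b_i,e_i,\lambda_i$ are determined by $X_{<i}$, as is the activity of step $i$. Moreover, on every path,
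$$\sum_ib_i^2=e_0^2-e_m^2\le c^2.\tag{8}$$

*Proof of (ii).* The term $h_i/q_i$ has conditional mean $\sigma_ib_i/q_i$ and conditional variance $\pi_i^2b_i^2/q_i^2\le b_i^2/\alpha^2$. By Cauchy–Schwarz and Eq. 8, the means sum to at most $c\Lambda$. The remaining martingale has variance at most $\bar c^2/\alpha^2$. Chebyshev's inequality gives (ii).

*Proof of (iii).* Given $X$, draw independent $Z_i\sim\mathrm{Bernoulli}(y_i)$. Then $E|\phi(X+h)|\le E|\phi(Z)|$. Given $(X_{<i},Z_{<i})$, the bit $Z_i$ has mean $\pi_i+\sigma_ib_i$. Its likelihood ratio with respect to Bernoulli$(\pi_i)$ is
$$\ell_i=1+b_i(Z_i-\pi_i)/\sigma_i>0 .$$
Let $\ell=\prod_i\ell_i$. Under the probability measure $dQ=\ell^{-1}dP$, each $Z_i$ is Bernoulli$(\pi_i)$ given $(X_{<i},Z_{<i})$. So under $Q$ the vector $Z$ has the original law of $X$, and $\prod_{j\le i}\ell_j^2/(1+b_j^2)$ is a martingale. Eq. 8 gives $E_Q\ell^2\le e^{c^2}$. Therefore
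$$E|\phi(Z)|=E_Q\big[\ell\,|\phi(Z)|\big]\le e^{c^2/2}\|\phi\|_2 .$$

*Proof of (i).* Let $\chi_i=(y_i-\pi_i)/\sigma_i$. It is bounded by $1/\alpha$, and has conditional mean $b_i\ge0$ and conditional variance $(1-\lambda_i)^2\ge1/4$. Since $M_i-M_{i-1}=\sigma_id_i\chi_i$, we have $\mathbb E_{i-1}M_i^2-M_{i-1}^2\ge\alpha^2d_i^2/4$. As $0\le M_i\le1$, it follows that
$$E\sum_id_i^2\le4/\alpha^2.\tag{9}$$

Put $v_i=\psi(M_i)+e_i$. At an active step, $a_i$ and $d_i$ are comparable, and Taylor's theorem gives
$$v_i-v_{i-1}=a_i\chi_i+\tfrac12\psi(M_{i-1})\,a_i^2\chi_i^2-\tfrac12e_{i-1}a_i^2+O(a_i^3).$$
Here $\mathbb E_{i-1}\chi_i=e_{i-1}a_i$ and $\mathbb E_{i-1}\chi_i^2=1+O(a_i)$. Hence
$$\mathbb E_{i-1}(v_i-v_{i-1})=\tfrac12v_{i-1}a_i^2+O(a_i^3),\qquad\mathbb E_{i-1}(v_i-v_{i-1})^2=a_i^2+O(a_i^3).$$
Because $\Phi''(v)=-v\Phi'(v)$, the terms of order $a_i^2$ cancel when we expand $\Phi(v_i)$. This leaves
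$$\mathbb E_{i-1}\Phi(v_i)-\Phi(v_{i-1})=O(a_i^3)=O(\gamma d_i^2).$$

Let $T$ be the number of active steps. By Eq. 9, we can fix $\gamma$ so small that $E\Phi(v_T)\ge\Phi(v_0)-\eta/4$. Subadditivity gives
$$\Phi(v_0)=\Gamma_c\big(\delta+(1-2\delta)p\big)\ge\Gamma_c(p)-\Gamma_c(\delta)\ge\Gamma_c(p)-\eta/4 .$$

Next, $d_i=(\Delta_ig)(X+h)\le(\Delta g)(X+h)$ for all $i$, because multilinear extension preserves inequalities. By (iii), $P(T<m)\le e^{\bar c^2/2}\xi/\gamma$. We choose $\xi$ so that this is at most $\eta/4$.

Finally, if $T=m$ and $M_m<\delta$, then $\Phi(v_T)\le\Gamma_{\bar c}(2\delta)\le\eta/4$. Thus $E\Phi(v_T)\le P(M_m\ge\delta)+\eta/2$. Since $M_m=g(X+h)$, claim (i) follows. ∎

Within a group, a single item may have a large effect, so the Taylor expansion is unavailable. We instead use a logarithmic potential, as in Etesami et al. (2020). We apply it to an $L^s$ mean with $s<1$, as in reverse hypercontractivity (Borell, 1982).

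**Lemma 3 (Constant Success on a Group).** There is $C_1=C_1(\alpha)$ with the following property. Let $I\subseteq[n]$, and let $F:\{0,1\}^I\to[0,1]$ be increasing with mean at least $\delta\in(0,1)$. Then there are plans $h=h(X)$ on $I$, with entries at most $\alpha/2$, such that
$$E\log\frac1{F(X+h)}\le C_1\log\frac1\delta,\qquad E|h|\le C_1\sqrt{|I|\log(1/\delta)} .$$

*Proof.* Choose $s\in(0,2\alpha^2]$ so small that
$$\log\frac\alpha2-\frac1s\log\big(1-\alpha(1-e^{-2\alpha^2})\big)\ge1.\tag{10}$$
Relabel $I$ as $\{1,\dots,m\}$, and again define $y_i=X_i+h_i$ in order. Let $M_i=\|F(y_{\le i},\cdot)\|_s$, where the mean is over the remaining coordinates. Since $F^s\ge F$, we have $M_0\ge\delta^{1/s}$.

At step $i$, let $A_b=\|F(y_{<i},b,\cdot)\|_s$ for $b\in\{0,1\}$. Then $M_{i-1}^s=\pi_iA_1^s+(1-\pi_i)A_0^s$. Put
$$u=\log(A_1/A_0)\in[0,\infty],\qquad z_i=\min(1,u),\qquad\lambda=\alpha z_i/2,\qquad h_i=(1-X_i)\lambda .$$
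If $X_i=1$, then $M_i=A_1$. If $X_i=0$, the reverse Minkowski inequality gives $M_i\ge\lambda A_1+(1-\lambda)A_0$. In particular $M_i$ stays positive. The conditional mean of $\log(M_i/M_{i-1})$ is at least
$$(1-\pi_i)\log\big(\lambda+(1-\lambda)e^{-u}\big)-\frac1s\log\big(\pi_i+(1-\pi_i)e^{-su}\big).\tag{11}$$

If $su>2\alpha^2$, then $z_i=1$, and Eq. 10 shows that (11) is at least $1$.

If $su\le2\alpha^2$, then also $su\le2\alpha^2z_i$. By concavity, the first logarithm in (11) is at least $-(1-\lambda)u$. By Hoeffding's lemma, the second is at most $-(1-\pi_i)su+s^2u^2/8$. So (11) is at least
$$(1-\pi_i)\lambda u-su^2/8\ge\alpha^2z_iu/4\ge\alpha^2z_i^2/4 .$$

In both cases (11) is at least $\alpha^2z_i^2/4$. Summing over $i$ gives
$$E\log\frac1{M_m}+\frac{\alpha^2}4E\sum_iz_i^2\le\frac1s\log\frac1\delta .$$
We have $M_m=F(X+h)\le1$ and $|h|\le\frac12\sum_iz_i$. By Cauchy–Schwarz, both claims hold with $C_1=1/(\alpha s)$. ∎

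### B.5 From Constant to Near-Certain Success

**Lemma 4 (Amplification).** For $\delta,\eta\in(0,1)$ there is an integer $K\ge1$ with the following property. Let $f:\{0,1\}^n\to\{0,1\}$ be increasing, and let $h$ be a plan at $x$ with entries at most $\alpha/2$. Suppose that $f(x+h^{-B})\ge\delta$ whenever $|B|\le K$. Then some set $S$ of failed items satisfies
$$f(x+q_S)\ge1-4\eta,\qquad|S|\le(1+3\eta)|h|+K .$$

*Proof.* Let $K'$ be the constant of Lem. 5 below. Put $m=\lceil\alpha^{-K'}\log(1/\eta)\rceil$ and $K=\lceil2mK'+1/\eta\rceil$.

We choose disjoint sets $J_1,\dots,J_m$, each of size at most $K'$, in turn. Let $B_l=J_1\cup\dots\cup J_{l-1}$, so that $|B_l|\le K$. Applying Lem. 5 to $z\mapsto f(x+z)$ on the support of $h^{-B_l}$ gives a subset $J_l$ of that support with
$$f\Big(x+\big((1+\eta)h^{-B_l}\vee\mathbf 1_{J_l}\big)\Big)\ge1-\eta,\tag{12}$$
where $\vee$ is the coordinatewise maximum.

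Let $h'_i=q_i$ on $\bigcup_lJ_l$, and $h'_i=(1+\eta)h_i$ elsewhere. Since $(1+\eta)h_i\le\alpha\le q_i$, this is a plan. It satisfies $h'\ge(1+\eta)h$ and $|h'|\le(1+\eta)|h|+mK'$.

Draw independent $Z_i\sim\mathrm{Bernoulli}(h_i')$. With probability at least $1-(1-\alpha^{K'})^m\ge1-\eta$, the vector $Z$ equals one on all of some $J_l$. The event that $l$ is the first such index depends only on the coordinates in $B_l\cup J_l$. By monotonicity and Eq. 12, given this event, $f(x+Z)=1$ with probability at least $1-\eta$. Hence $f(x+h')\ge1-2\eta$.

Now draw $S$ from $h'$ as in Eq. 1. By Markov's inequality, $f(x+q_S)<1-4\eta$ with probability at most $1/2$. By Chebyshev's inequality, $|S|>|h'|+2\sqrt{|h'|}$ with probability at most $1/4$. Some $S$ avoids both events, and for it
$$|S|\le(1+\eta)|h'|+1/\eta\le(1+3\eta)|h|+K .\qquad∎$$

The last lemma rests on the following published result. Write $\mu_\theta(\phi)$ for the mean of $\phi$ under independent Bernoulli$(\theta)$ bits.

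**Hatami's Theorem** (Hatami, 2012, Cor. 2.10, with the Margulis–Russo formula, his Eq. 3)**.** Let $\phi$ be an increasing Boolean function, let $0<\theta\le1/2$, and let $\eta>0$. Put $a=\mu_\theta(\phi)>0$ and $\mathcal I=2\theta(1-\theta)\,\frac{d}{d\theta}\mu_\theta(\phi)$. Then there is a set of at most $\exp(10^{12}\lceil\mathcal I\rceil^2a^{-2}\eta^{-2})$ coordinates such that fixing them to one makes the mean of $\phi$ at least $1-\eta$.

We need it for unequal biases. We encode each coordinate as an OR of equally biased bits, a standard device that is also used by Chattopadhyay and Gurumukhani (2026).

**Lemma 5 (Boosting Sets).** For $\delta,\eta\in(0,1)$ there is an integer $K'$ with the following property. Let $\phi:\{0,1\}^I\to\{0,1\}$ be increasing, and let $h\in(0,1/2]^I$ satisfy $\phi(h)\ge\delta$. Then some $J\subseteq I$ with $|J|\le K'$ satisfies $\phi\big((1+\eta)h\vee\mathbf 1_J\big)\ge1-\eta$.

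*Proof.* If $I$ is empty, then $\phi=1$ and we take $J=\emptyset$. Otherwise let $\theta_0=\frac\eta3\min_ih_i$. Define $o_i(\theta)=1-(1-\theta)^{m_i}$, where $m_i$ is the least integer with $o_i(\theta_0)\ge h_i$. Then $o_i(\theta_0)\le h_i+\theta_0\le(1+\eta/3)h_i$. Each $o_i$ is concave and vanishes at zero, so for $\theta\in[\theta_0,(1+\eta/3)\theta_0]$,
$$h_i\le o_i(\theta)\le(1+\eta/3)^2h_i\le(1+\eta)h_i.\tag{13}$$

Replace coordinate $i$ of $\phi$ by the OR of $m_i$ new bits. The resulting increasing function $\tilde\phi$ has $\mu_\theta(\tilde\phi)=\phi(o(\theta))\ge\delta$ on this interval. By the mean value theorem, the derivative of $\mu_\theta(\tilde\phi)$ is at most $3/(\eta\theta_0)$ at some $\theta$ in the interval. At that point $\theta\le1/2$ and $\mathcal I\le8/\eta$.

Hatami's theorem gives a set of new bits whose size is bounded in terms of $\delta$ and $\eta$. Let $J$ be the set of original coordinates to which these bits belong. Then $\phi(o(\theta)\vee\mathbf 1_J)\ge1-\eta$, and Eq. 13 completes the proof. ∎

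## Appendix C. Thm. 3 Proof

Let $\Psi(x)=\sum_i(x_i-\pi_i)/q_i$ and $b=-\Lambda\Phi^{-1}(p)$. The summands of $\Psi(X)$ are independent, centered and bounded by $1/\alpha$, and their variances sum to $\Lambda^2\ge\alpha^2n$. By the Berry–Esseen theorem,
$$\sup_z\big|P(\Psi(X)\le z\Lambda)-\Phi(z)\big|=O(n^{-1/2}).\tag{14}$$
This gives the acceptance rate. Changing one item can change $f_n$ only if $|\Psi(X)-b|\le1/\alpha$, so Eq. 14 also gives the bound on the influences. The lower bound on $\mathrm{Rec}_{f_n}(k,t)$ now follows from Thm. 2, applied with arbitrarily small $\varepsilon$.

For the upper bound, retaking a set $S$ of at most $k$ failed items increases $\Psi$ by a random amount with mean $|S|\le k$ and variance $\sum_{i\in S}(1-q_i)/q_i\le k/\alpha$. By Chebyshev's inequality, success probability at least $t$ requires
$$\Psi(x)\ge b-k-\sqrt{k/(\alpha t)} .$$
For $k\le n^{3/4}$, Eq. 14 therefore gives
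$$\mathrm{Rec}_{f_n}(k,t)\le\Phi\big(\Phi^{-1}(p)+k/\Lambda\big)+O(n^{-1/8}).$$
For $k>n^{3/4}$, the main term is already $1-o(1)$, so the upper bound is trivial. ∎
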